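# The Price of Dynamic Uncertainty in Robust $\mathcal H_2$ Control of a Class of Positive Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **For a positive system with structured uncertainty, constant, dynamic and memoryless nonlinear perturbations give the same worst-case $\mathcal H_\infty$ norm, which is convex in a diagonal control such as a drug dose. In this paper we ask what happens to the $\mathcal H_2$ norm. For any $n$-state linear system that is robustly stable against constant complex perturbations, we prove that the worst case over causal linear time-invariant uncertainty is at most $\sqrt n$ times the worst case over these constants. Positive systems approach the ratio $\sqrt{n-1}$. For positive systems with scalar blocks on an acyclic network of depth $L$, the ratio is at most $(2eL)^{1/4}$, and this order is attained. The dynamic worst-case cost of a positive system can have arbitrarily many local minima in one dose. Nevertheless, it is within a factor $\sqrt n$ of a convex function when each block has one input or one output, and within $\pi n$ for arbitrary blocks and a scalar disturbance. For a memoryless nonlinear block with two inputs, the ratio to the constant worst case is unbounded already for $n=2$.**

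## I. Introduction

Positive systems whose control enters the diagonal of the state matrix form one of the few classes of structured control problems that are convex in the original variables. This has been established for finite-horizon costs [3], [4] and for the nominal $\mathcal H_2$ and $\mathcal H_\infty$ norms [5]. Geometric programming covers further parametrizations and robust stability [6].

In [1], Colombino, Dhingra, Jovanović and Smith extend convexity to the worst-case $\mathcal H_\infty$ norm. Their uncertainty may be a real matrix, a linear time-invariant (LTI) system or a memoryless nonlinearity. The type does not matter, because a constant nonnegative matrix is always a worst case [2]. In this work we ask how much the type matters for the $\mathcal H_2$ norm. We show that it does matter and that convexity is lost. We then bound the effect of LTI dynamics by a factor that depends only on the number of states. This factor is independent of the stability margin, the number of blocks and the order of the uncertainty.

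Robust $\mathcal H_2$ analysis of general systems has mostly relied on upper bounds obtained from Riccati equations [7], multipliers [8] and frequency-dependent scalings [9]. Their conservatism is discussed in [10], and [11] treats synthesis for time-varying uncertainty. We are not aware of an earlier result that bounds the true dynamic worst case by a multiple of the constant one depending only on the plant order. Our main theorem does so without assuming positivity. Positivity is then used to obtain convex designs with approximation guarantees.

### Notation

We write $|X|$ for the entrywise modulus of a matrix, $\|X\|$ for its Frobenius norm and $\bar\sigma(X)$ for its largest singular value. Matrix inequalities are entrywise. The open right half-plane is $\mathbb C_+$, and $\log^+y:=\max(\log y,0)$. For $F$ analytic on $\mathbb C_+$,

$$\|F\|_2^2:=\sup_{\sigma>0}\frac1{2\pi}\int_{\mathbb R}\|F(\sigma+j\omega)\|^2\,d\omega ,$$

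which is the energy of the impulse response.

## II. Problem setup and motivating example

### A. Combination drug therapy with an uncertain model

We consider the model of HIV therapy studied in [1],

$$\begin{aligned}\dot x&=A(u)x+B_1d+B_2q, & A(u)&:=A-\textstyle\sum_k u_kD_k,\\ z&=C_1x,\quad p=C_2x, & q&=\Delta p.\end{aligned}\tag{1}$$

The state $x\in\mathbb R^n$ lists the populations of the virus strains, and $u_k$ is the constant dose of drug $k$. The matrix $A$ is Metzler, the $D_k$ are diagonal, and $B_1,B_2,C_1,C_2$ are nonnegative. The $\mathcal H_2$ norm from $d$ to $z$ measures the transient viral load that follows an infection event.

*Assumption 1:* The uncertainty is $\Delta=\mathrm{diag}(\Delta_1,\dots,\Delta_N)$, with independent and possibly rectangular blocks. We compare three types:

1) real matrices with $\bar\sigma(\Delta_k)\le1$;
2) real, causal, stable LTI systems with $\|\Delta_k\|_{\mathcal H_\infty}\le1$;
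3) memoryless maps $q_k=\Delta_k(p_k,t)$ with $\|q_k\|\le\|p_k\|$.

A *vector block* has one row or one column, and a *scalar block* is $1\times1$.

### B. Worst-case $\mathcal H_2$ costs

Let $\mathcal B$ be the set of constant complex matrices with the given block structure and $\bar\sigma(\Delta)\le1$. Let $\mathcal B_+$ consist of its nonnegative elements. We set $A_\Delta:=A(u)+B_2\Delta C_2$ and

$$\mathcal S:=\{u \mid A_\Delta\text{ is Hurwitz for all }\Delta\in\mathcal B\}.$$

For constant or LTI uncertainty, the closed loop is

$$F_\Delta(s):=C_1\big(sI-A(u)-B_2\Delta(s)C_2\big)^{-1}B_1 .$$

For $u\in\mathcal S$, we denote the supremum of $\|F_\Delta\|_2$ by

- $J_+(u)$ when it is taken over $\mathcal B_+$, and $J_{\rm c}(u)$ when it is taken over $\mathcal B$;
- $J_{\rm r}(u)$ for type 1, and $J_{\rm d}(u)$ for type 2.

Clearly $J_+\le J_{\rm r}\le\min(J_{\rm c},J_{\rm d})$. For type 3, we start (1) at a column of $B_1$ with $d=0$ and take the supremum of $\int_0^\infty\|z\|^2dt$. The sum over the columns is $J_{\rm nl}(u)^2$.

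*Problem 1:* Determine how far $J_{\rm d}$ and $J_{\rm nl}$ can exceed the costs for constant uncertainty. Given a compact convex set $\mathcal U\subset\mathcal S$, find a convex problem whose solution minimizes $J_{\rm d}$ over $\mathcal U$ up to a guaranteed factor.

## III. Preliminaries on positive systems and $\mathcal H_2$ norms

In this section we collect the tools used later. The ideas are classical, and we include proofs where the precise form matters.

### A. Robust stability and log-convexity

*Proposition 1 ([1], [2], [12]):* The set $\mathcal S$ is convex. It consists of those $u$ for which $A(u)$ is Hurwitz and the structured singular value of $-C_2A(u)^{-1}B_2$ is less than one.

We call $f\ge0$ log-convex if $f(\theta u+(1-\theta)v)\le f(u)^\theta f(v)^{1-\theta}$ for $0<\theta<1$. Such functions are convex. They are closed under sums, integrals, positive powers, limits and suprema.

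*Proposition 2 (cf. [3], [5]):* If $|\Delta|\le\Delta'$ are constant, then $|e^{A_\Delta t}|\le e^{A_{\Delta'}t}$ for $t\ge0$. Each entry of $e^{A_{\Delta'}t}$ is log-convex in $u$. In particular, $J_+$ is log-convex on $\mathcal S$.

*Proof:* Iterate the variation of constants formula around $A(u)$. Since $e^{A(u)t}\ge0$, the series for $\Delta'$ dominates the one for $\Delta$ term by term. Next,

$$e^{A_{\Delta'}t}=\lim_{l\to\infty}\Big(e^{(A+B_2\Delta'C_2)t/l}\,e^{-\sum_ku_kD_kt/l}\Big)^l .$$

Before the limit is taken, each entry is a nonnegative combination of exponentials of linear functions of $u$. The closure properties give the remaining claims. ■

### B. Two bounds for rational transfer functions

Let $E\in\mathbb C^{n\times n}$ be Hurwitz and $F(s)=C(sI-E)^{-1}B$. The first bound is the reproducing kernel estimate for functions with prescribed poles.

*Proposition 3:* For every $s\in\mathbb C_+$,

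$$\|F(s)\|^2\le 2\,\|F\|_2^2\;\mathrm{Re}\,\mathrm{tr}(sI-E)^{-1}.$$

*Proof:* Let $-\lambda_1,\dots,-\lambda_n$ be the eigenvalues of $E$, with multiplicity. The Takenaka–Malmquist functions

$$\phi_i(s)=\frac{\sqrt{2\,\mathrm{Re}\,\lambda_i}}{s+\lambda_i}\prod_{l<i}\frac{s-\bar\lambda_l}{s+\lambda_l}$$

are an orthonormal basis of the strictly proper functions with denominator $\det(sI-E)$; see [13]. This space contains every entry of $F$. The Cauchy–Schwarz inequality therefore gives $\|F(s)\|^2\le\|F\|_2^2\sum_i|\phi_i(s)|^2$. Finally,

$$|\phi_i(s)|^2\le\frac{2\,\mathrm{Re}\,\lambda_i}{|s+\lambda_i|^2}\le2\,\mathrm{Re}\,\frac1{s+\lambda_i}.\qquad■$$

The second bound recovers the norm from a resolvent condition of the kind introduced by Weiss [14]. Related inequalities appear in rational approximation [15], and the proof uses the scaled Hankel kernel of [16].

*Proposition 4:* Suppose that $B$ is a single column and that $\sqrt{2\,\mathrm{Re}\,s}\,\|F(s)\|\le K$ on $\mathbb C_+$. Then $\|F\|_2\le\pi\sqrt n\,K$.

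*Proof:* Let $f(t)=Ce^{Et}B$. On $(0,\infty)^2$, the kernel $(t\tau)^{-1/4}f(t+\tau)$ has rank at most $n$, because $f(t+\tau)=Ce^{Et}e^{E\tau}B$. Its squared $\mathcal L_2$ norm is $\pi\|F\|_2^2$, because $\int_0^T(t(T-t))^{-1/2}dt=\pi$. Its singular value decomposition thus gives

$$(t\tau)^{-1/4}f(t+\tau)=\sum_{i=1}^nh_i\,\xi_i(t)\eta_i(\tau),\qquad \sum_ih_i\le\sqrt{\pi n}\,\|F\|_2,$$

where $h_i\ge0$, the $\eta_i$ are scalar, and all $\xi_i,\eta_i$ have unit $\mathcal L_2$ norm.

Let $X_i$ and $Y_i$ be the Laplace transforms of $t^{1/4}\xi_i(t)$ and $t^{1/4}\eta_i(t)$. Then

$$\sum_ih_iX_i(s)Y_i(s)=\int_0^\infty Te^{-sT}f(T)\,dT=-F'(s).$$

Write $s=\sigma+j\omega$. Plancherel's theorem in $\omega$, followed by integration in $\sigma$, yields

$$\|F\|_2^2=-\frac1\pi\iint_{\mathbb C_+}F^*F'\,d\omega\,d\sigma,\qquad \iint_{\mathbb C_+}\frac{\|X_i\|^2}{\sqrt{2\sigma}}\,d\omega\,d\sigma=\pi^{3/2},$$

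and the second identity also holds for $Y_i$. We insert $\|F(s)\|\le K/\sqrt{2\sigma}$ in the first identity and apply the Cauchy–Schwarz inequality:

$$\|F\|_2^2\le\frac K\pi\,\pi^{3/2}\sum_ih_i\le\pi\sqrt n\,K\,\|F\|_2.\qquad■$$

### C. Subordination for products

The next result combines Littlewood's subordination principle [17] with a majorization argument.

*Proposition 5:* For $i=1,\dots,m$, with $m\ge2$, let $\alpha_i>0$ and let $\psi_i$ be analytic on $\mathbb C_+$ with $\mathrm{Re}\,\psi_i(s)\ge\mathrm{Re}\,s$. Then, for every $\sigma>0$,

$$\int_{\mathbb R}\prod_i|\alpha_i+\psi_i(\sigma+j\omega)|^{-1}d\omega\le\int_{\mathbb R}\prod_i|\alpha_i+j\omega|^{-1}d\omega .$$

*Proof:* We first treat one factor and omit its index. For $R>0$, the function $\ell(w)=\log^+(R/|\alpha+w|)$ is subharmonic on $\mathbb C_+$. It is continuous and compactly supported on the closure of $\mathbb C_+$. Let $H$ be the Poisson integral of its boundary values and let $I_0=\int\ell(j\omega)d\omega$. Then $H$ is bounded and $\ell(w)\le H(w)\le I_0/(\pi\,\mathrm{Re}\,w)$.

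The Poisson formula for the bounded harmonic function $H\circ\psi$ gives, for $y>0$,

$$\int_{\mathbb R}\frac{y^2}{y^2+\omega^2}H(\psi(\sigma+j\omega))\,d\omega=\pi y\,H(\psi(\sigma+y))\le I_0 .$$

Letting $y\to\infty$, we obtain

$$\int_{\mathbb R}\ell(\psi(\sigma+j\omega))\,d\omega\le\int_{\mathbb R}\ell(j\omega)\,d\omega.\tag{2}$$

Now denote the left and right integrands of the proposition by $\Phi$ and $\Phi_0$. For $0<\tau<\Phi_0(0)$, choose $\omega_\tau>0$ with $\Phi_0(\omega_\tau)=\tau$, and set $R_i=|\alpha_i+j\omega_\tau|$. Since $\prod_iR_i=1/\tau$,

$$\log^+\frac\Phi\tau\le\sum_i\log^+\frac{R_i}{|\alpha_i+\psi_i|},\qquad \log^+\frac{\Phi_0}\tau=\sum_i\log^+\frac{R_i}{|\alpha_i+j\omega|}.$$

The equality holds because each ratio on its right side exceeds one exactly when $|\omega|<\omega_\tau$. By (2),

$$\int\log^+(\Phi/\tau)\,d\omega\le\int\log^+(\Phi_0/\tau)\,d\omega .$$

For $\tau\ge\Phi_0(0)$ both sides vanish. Integrating over $\tau$ and using $\int_0^\infty\log^+(y/\tau)d\tau=y$ completes the proof. ■

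## IV. Dynamic versus constant uncertainty

We can now prove the main result. At each point $s$ we freeze the uncertainty at its value $\Delta(s)$ and apply Proposition 3 to the resulting system of order $n$. The frozen poles move with $s$, but causality fixes their total contribution.

*Theorem 6:* Let $A\in\mathbb C^{n\times n}$ and $B_1,B_2,C_1,C_2$ be arbitrary matrices of compatible sizes. Let $\mathcal K$ be a compact set of matrices such that $A+B_2\Delta_0C_2$ is Hurwitz for every $\Delta_0\in\mathcal K$. Then, with $A$ in place of $A(u)$, every analytic $\Delta:\mathbb C_+\to\mathcal K$ satisfies

$$\|F_\Delta\|_2\le\sqrt n\,\max_{\Delta_0\in\mathcal K}\|F_{\Delta_0}\|_2 .$$

In particular, system (1) satisfies $J_{\rm d}(u)\le\sqrt n\,J_{\rm c}(u)$ for all $u\in\mathcal S$.

*Proof:* Let $J$ denote the maximum, and define

$$h(s):=\mathrm{tr}\big(sI-A-B_2\Delta(s)C_2\big)^{-1}.$$

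For each $s\in\mathbb C_+$, the matrix $A+B_2\Delta(s)C_2$ is Hurwitz. Hence $h$ and $F_\Delta$ are analytic on $\mathbb C_+$.

Fix $s\in\mathbb C_+$ and put $\Delta_0=\Delta(s)$. The functions $F_\Delta$ and $F_{\Delta_0}$ agree at $s$. Proposition 3, applied to $F_{\Delta_0}$, gives

$$\|F_\Delta(s)\|^2\le2J^2\,\mathrm{Re}\,h(s).\tag{3}$$

Since $\mathcal K$ is bounded, $h(s)-n/(s+1)=O(|s|^{-2})$ as $|s|\to\infty$ in $\mathbb C_+$. Closing the contour to the right shows that this difference integrates to zero along every line $\mathrm{Re}\,s=\sigma>0$. Consequently,

$$\frac1{2\pi}\int_{\mathbb R}2\,\mathrm{Re}\,h(\sigma+j\omega)\,d\omega=\frac n\pi\int_{\mathbb R}\frac{\sigma+1}{(\sigma+1)^2+\omega^2}\,d\omega=n .$$

Integrating (3) and taking the supremum over $\sigma$ gives $\|F_\Delta\|_2^2\le nJ^2$. The last claim is the case $\mathcal K=\mathcal B$. ■

*Remark 1:* The theorem cannot be obtained by maximizing over $\Delta$ separately at each frequency. Take $\dot x=-(1+\varepsilon)x+d+q$ with $z=p=x$. Theorem 6 gives $J_{\rm d}^2=1/(2\varepsilon)$, whereas frequency-wise maximization gives

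$$\frac1{2\pi}\int\frac{d\omega}{(|1+\varepsilon+j\omega|-1)^2}\ge\frac1{2\pi}\int\frac{d\omega}{(\varepsilon+\omega^2/2)^2}=(2\varepsilon)^{-3/2}.$$

Bounds that also cover noncausal perturbations, such as those of [9], are therefore conservative by an unbounded factor even for $n=1$.

## V. Convex approximation of the robust $\mathcal H_2$ problem

Suppose that a convex function $\underline J$ satisfies $\underline J\le J_{\rm d}\le\kappa\underline J$ on $\mathcal S$. Then a minimizer of $\underline J$ over $\mathcal U$ minimizes $J_{\rm d}$ up to the factor $\kappa$. We provide such functions for the positive system (1).

### A. Vector blocks

*Corollary 7:* If all blocks are vector blocks, then on $\mathcal S$

$$J_+=J_{\rm r}=J_{\rm c}\le J_{\rm d}\le\sqrt n\,J_+ ,$$

and $J_+$ is log-convex. If all blocks are scalar, then moreover $J_{\rm nl}=J_+=\|F_I\|_2$.

*Proof:* For vector blocks, $\Delta\in\mathcal B$ implies $|\Delta|\in\mathcal B_+$. Proposition 2 then gives $J_{\rm c}=J_+$, and Theorem 6 gives the upper bound.

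For scalar blocks, $|\Delta|\le I$, so $J_+=\|F_I\|_2$. A trajectory with type 3 uncertainty satisfies $|q|\le C_2|x|$. Iterating the variation of constants formula gives $|x(t)|\le e^{A_It}x(0)$ for $x(0)\ge0$, with equality when $q=p$. ■

For scalar blocks, minimizing $J_+$ is thus the nominal problem of [5] with $A$ replaced by $A+B_2C_2$.

*Remark 2:* Consider $\dot x(t)=A_0x(t)+\sum_lA_lx(t-\tau_l)+B_1d(t)$ and $z=C_1x$. Let $A_0$ be Metzler, let $A_l,B_1,C_1\ge0$, and let $A_0+\sum_lA_l$ be Hurwitz. Treating each delayed entry as a scalar block shows that no choice of delays increases the $\mathcal H_2$ norm by more than the factor $\sqrt n$.

### B. Scalar blocks on an acyclic network

The *network* of (1) has an edge from $w$ to $v\ne w$ whenever $(A+B_2C_2)_{vw}>0$. If it is acyclic, its *depth* is the largest number of vertices on a directed path. Uncertain replication rates are allowed, since they act on the diagonal. For example, irreversible point mutations at $\ell$ loci give $2^\ell$ strains but depth only $\ell+1$.

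*Theorem 8:* If all blocks are scalar and the network is acyclic with depth $L$, then on $\mathcal S$

$$J_+\le J_{\rm d}\le(2eL)^{1/4}J_+ .$$

*Proof:* Squared $\mathcal H_2$ norms add over entries, so we may assume that $d$ and $z$ are scalar. Let $\Delta$ be of type 2 and set $E(s)=A(u)+B_2\Delta(s)C_2$. The matrix $A_I$ is Hurwitz and, up to a permutation, triangular. Hence $\alpha_v:=-(A_I)_{vv}>0$.

For $v\neq w$ we have $|E_{vw}(s)|\le(A_I)_{vw}$. On the diagonal, $s-E_{vv}(s)=\alpha_v+\psi_v(s)$, where

$$\psi_v(s)=s+\big(B_2(I-\Delta(s))C_2\big)_{vv},\qquad\mathrm{Re}\,\psi_v(s)\ge\mathrm{Re}\,s .$$

Expanding the triangular resolvents over directed paths $P$ gives weights $w_P\ge0$ such that

$$F_I(s)=\sum_Pw_P\prod_{v\in P}\frac1{\alpha_v+s},\qquad|F_\Delta(s)|\le\sum_Pw_P\prod_{v\in P}\frac1{|\alpha_v+\psi_v(s)|}.$$

We square the last bound and apply Proposition 5 to each pair of paths. This replaces every $\psi_v$ by $j\omega$ under the integral.

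Let $\theta=(2L)^{-1/2}$. The Cauchy–Schwarz inequality gives $\alpha_v+\theta|\omega|\le\sqrt{1+\theta^2}\,|\alpha_v+j\omega|$. A pair of paths contributes at most $2L$ factors, and $(1+\theta^2)^L\le\sqrt e$. Therefore

$$\|F_\Delta\|_2^2\le\frac{\sqrt e}{2\pi}\int_{\mathbb R}F_I(\theta|\omega|)^2d\omega=\frac{\sqrt{2eL}}\pi\int_0^\infty F_I(y)^2dy .$$

If $f$ is the impulse response of $F_I$, the last integral equals $\iint f(t)f(\tau)(t+\tau)^{-1}dt\,d\tau$. By Hilbert's inequality [18], it is at most $\pi\|F_I\|_2^2=\pi J_+^2$. ■

### C. Arbitrary blocks

For general blocks $|\Delta|$ need not be a contraction, so the proof of Corollary 7 does not apply. For scalar $d$, we use instead

$$\gamma(u,\sigma):=\max_{\Delta\in\mathcal B_+}\|F_\Delta(\sigma)\|,\qquad K(u):=\sup_{\sigma>0}\sqrt{2\sigma}\,\gamma(u,\sigma).$$

*Theorem 9:* Let $d$ be scalar and let the block sizes be arbitrary. Then $K$ is log-convex on $\mathcal S$, and

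$$K\le J_{\rm r}\le J_{\rm d}\le\pi n\,K .$$

*Proof:* We have $F_\Delta(\sigma)=\int_0^\infty e^{-\sigma t}C_1e^{A_\Delta t}B_1dt$. Proposition 2 therefore gives log-convexity, and the Cauchy–Schwarz inequality gives $K\le J_+\le J_{\rm r}$.

Fix $\Delta\in\mathcal B$ and $s=\sigma+j\omega\in\mathbb C_+$. Let $x=(sI-A_\Delta)^{-1}B_1$, $p=C_2x$ and $q=\Delta p$. As in [2], define $\Delta'\in\mathcal B_+$ by $\Delta'_k=|q_k||p_k|^T/\|p_k\|^2$, with $\Delta'_k=0$ if $p_k=0$. Then $|q|=\Delta'|p|\le\Delta'C_2|x|$.

Taking moduli row by row in $(sI-A(u))x=B_1+B_2q$ gives

$$(\sigma I-A_{\Delta'})|x|\le B_1 .$$

Since $A_{\Delta'}$ is Metzler and Hurwitz, $(\sigma I-A_{\Delta'})^{-1}\ge0$. Hence

$$\|F_\Delta(s)\|\le\|F_{\Delta'}(\sigma)\|\le\gamma(u,\sigma)\le K/\sqrt{2\sigma}.\tag{4}$$

Proposition 4 now gives $J_{\rm c}\le\pi\sqrt n\,K$, and Theorem 6 completes the proof. ■

*Remark 3:* By (4), $\gamma(u,\sigma)$ is the worst-case $\mathcal H_\infty$ norm of (1) with $A(u)$ replaced by $A(u)-\sigma I$. It is therefore the cost treated in [1], with one fictitious drug that kills all strains at rate $\sigma$. Evaluating $K$ adds a search over this single scalar.

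## VI. Examples

We now show that the orders in Theorems 6 and 8 cannot be improved, that $J_{\rm d}$ is not convex, and that $J_{\rm nl}$ admits no comparable bound. All the examples are positive systems of the form (1) with scalar $d$ and $z$.

### A. Routing by frequency

*Proposition 10:* For every $n\ge2$ and $\varepsilon>0$, there is an $n$-state system with one vector block for which $J_{\rm d}\ge(\sqrt{n-1}-\varepsilon)J_{\rm c}>0$.

*Proof:* We may assume $\varepsilon<1$. Let $\lambda_0=R^{2n}$. For $1\le i\le n-1$, let $\lambda_i=R^{2i}$ and $\nu_i=R^{2i+1}$. Consider

$$\dot x_0=\lambda_0(d-x_0),\quad p=x_0,\quad\dot x_i=-\lambda_ix_i+\sqrt{2\lambda_i}\,q_i,\quad z=\sum_{i\ge1}x_i ,$$

with the column $\Delta=(\delta_1,\dots,\delta_{n-1})^T$. The closed loop is

$$F_\Delta=\frac{\lambda_0}{s+\lambda_0}\sum_i\delta_ig_i,\qquad g_i=\frac{\sqrt{2\lambda_i}}{s+\lambda_i}.$$

We have $\langle g_i,g_l\rangle=2\sqrt{\lambda_i\lambda_l}/(\lambda_i+\lambda_l)$. The Gram matrix of the $g_i$ thus tends to the identity as $R\to\infty$, and $0<J_{\rm c}\le1+o(1)$.

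Now choose

$$\delta_i(s)=\frac{\nu_i}{s+\nu_i}\prod_{l<i}\frac s{s+\nu_l}.$$

This is admissible, since $\sum_i|\delta_i(j\omega)|^2=1-\prod_l\omega^2/(\omega^2+\nu_l^2)\le1$. At $s=j\lambda_i\theta$ with $\theta\ne0$ fixed, $\lambda_0\delta_i(s)/(s+\lambda_0)$ tends to one. Under this substitution, $|g_i|^2d\omega=2\,d\theta/(1+\theta^2)$. Dominated convergence gives $\|F_\Delta-\sum_ig_i\|_2\to0$, so $\|F_\Delta\|_2\to\sqrt{n-1}$. ■

### B. Aligning mutation paths

*Proposition 11:* For every odd $L\ge3$, there is an acyclic system with scalar blocks, $L$ states and depth $L$ for which

$$J_{\rm d}^2\ge\frac{L-1}{2\sqrt{\pi L}}\,J_+^2>0 .$$

*Proof:* Write $L=2r+1$. Take the chain $\dot x_1=-x_1+d$ and $\dot x_{i+1}=-x_{i+1}+x_i$ for $i<2r$. Set $p_i=x_{2i}$ for $i\le r$, $\dot x_L=-x_L+\sum_iq_i$ and $z=x_L$. Then $F_\Delta=\sum_{i=1}^r\delta_i(s+1)^{-2i-1}$.

For $\Delta=I$, the impulse response $e^{-t}\sum_{i=1}^rt^{2i}/(2i)!$ lies in $[0,1/2]$ and has integral $r$. Hence $J_+^2\le r/2$.

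For $\delta_i=((1-s)/(1+s))^{r-i}$, all terms of $F_\Delta(j\omega)$ have the same phase. Thus

$$|F_\Delta(j\omega)|\ge r(1+\omega^2)^{-L/2}\ge re^{-L\omega^2/2},$$

which gives $J_{\rm d}^2\ge r^2/(2\sqrt{\pi L})$. ■

### C. A larger dose can increase the cost

*Proposition 12:* For every $k\ge1$, there is a system with one scalar block and one drug, with $D_1\ge0$, for which $J_{\rm d}$ has at least $k$ local minima separated by larger values. Moreover, $J_{\rm d}(3/2)<J_{\rm d}(5/2)$.

*Proof:* Let

$$G_1=\frac1{(s+1)^2}\prod_{i=1}^{2k}\frac1{(s+i)^2},\qquad G_2=\frac2{(s+1)^2},\qquad e_u=\frac1{s+u}.$$

Realize $G_1$ as a chain of first-order states whose first and last poles are $-1$. Connect the first state to the last through a block $\delta$ with gain $2$. Add to the output a strain $\dot x_0=-ux_0+\eta d$, where $0<\eta\le1$. Then $\mathcal S=(0,\infty)$ and $F_\delta=G_1+\delta G_2+\eta e_u$.

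Set $\delta_\star=\prod_{i=1}^{2k}(i-s)/(i+s)$ and $F_\star=G_1+\delta_\star G_2$. On the imaginary axis, $G_1$ and $\delta_\star G_2$ have the same phase, so $|F_\star|=|G_1|+|G_2|$. Using $\langle F_\star,e_u\rangle=F_\star(u)$, we obtain

$$\|F_\star\|_2^2+2\eta F_\star(u)\le J_{\rm d}(u)^2\le\frac1{2\pi}\int\big(|G_1+\eta e_u|+|G_2|\big)^2d\omega .$$

At $\eta=0$, the integrand equals $|F_\star|^2$ and has derivative $2\,\mathrm{Re}(\bar F_\star e_u)$. Its difference quotients are dominated by the integrable function $|e_u|(2|F_\star|+|e_u|)$. Hence, for each $u>0$,

$$\lim_{\eta\to0}\frac{J_{\rm d}(u)^2-\|F_\star\|_2^2}{2\eta}=F_\star(u)=G_1(u)\Big(1+2\prod_{i=1}^{2k}(i^2-u^2)\Big).$$

At $u=l+\frac12$, for $l=0,\dots,2k$, the product has sign $(-1)^l$ and modulus at least $3/4$. For small $\eta$, the values of $J_{\rm d}$ at these points therefore lie alternately above and below $\|F_\star\|_2$, starting above. Finally, $J_{\rm d}$ is continuous, because $|J_{\rm d}(u)-J_{\rm d}(v)|\le\eta\|e_u-e_v\|_2$. ■

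### D. Memoryless nonlinearities

*Proposition 13:* For every $\varepsilon\in(0,1]$, there is a robustly stable two-state system with one $1\times2$ block for which $J_{\rm c}\le1$ and $J_{\rm d}\le\sqrt2$, but $J_{\rm nl}^2\ge1/(32\varepsilon)$.

*Proof:* Take $\dot x_1=-x_1+d$, $\dot x_2=-(1+\varepsilon)x_2+q$, $p=x$ and $z=x_2$. Every $A_\Delta$ with $\Delta\in\mathcal B$ is triangular and Hurwitz. For $\Delta=(a,b)\in\mathcal B_+$ and $\kappa=1+\varepsilon-b$,

$$\|F_\Delta\|_2^2=\frac{a^2}{2\kappa(1+\kappa)}\le\frac{1-b^2}{2\kappa}\le1 .$$

Corollary 7 gives the first two bounds.

Now let $q=\|p\|$ and $x(0)=(1,0)^T$. Then $x_2\ge0$ and $\dot x_2\ge-2x_2+e^{-t}$, so $x_2(\log2)\ge1/4$. Also $\dot x_2\ge-\varepsilon x_2$. Hence $\int_0^\infty z^2dt\ge1/(32\varepsilon)$. ■

## VII. Conclusion and Outlook

The three types of uncertainty that are equivalent in [1] behave differently under the $\mathcal H_2$ norm. Causal LTI uncertainty costs at most a factor $\sqrt n$ relative to constant complex uncertainty, and the best general factor lies between $\sqrt{n-1}$ and $\sqrt n$. For positive systems it destroys convexity in the dose, but convex designs retain the guarantees of Section V. Memoryless nonlinearities cost nothing when the blocks are scalar, and can cost an arbitrary factor with a single two-input block.

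We have not determined two exponents. For scalar blocks on networks with cycles, the largest ratio $J_{\rm d}/J_+$ has order between $n^{1/4}$ and $n^{1/2}$. For arbitrary blocks and scalar $d$, the largest ratio $J_{\rm d}/K$ has order between $n^{1/2}$ and $n$.
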